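\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\elbo}{\mathcal{L}}
\newcommand{\avar}{\mathcal{V}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\dom}{\mathsf{D}}
\newcommand{\blk}{\mathsf{B}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\VSMC}{\texttt{VSMC}}
\newcommand{\OVSMC}{\texttt{OVSMC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Concavity of Variational Sequential Monte Carlo]{Under Strong Mixing, Enough Particles Make Variational Sequential Monte Carlo Concave in the Proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

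\begin{document}

\begin{abstract}
Variational sequential Monte Carlo learns the proposal of a particle filter by maximizing an evidence lower bound (ELBO). We study the exact ELBO, including the effect of multinomial resampling, for a given state-space model. We assume that the transition, emission and proposal densities lie in $[\epsilon,1/\epsilon]$. Once the number $N$ of particles exceeds a fixed power of $1/\epsilon$, we prove that the ELBO is strongly concave in the whole sequence of proposal kernels, whatever the horizon, the data and the state space. It is then concave over every affine or log-linear family of such proposals. A polynomial threshold is necessary: when $N$ is below a smaller power of $1/\epsilon$, maximizing the ELBO over an affine family to within one nat per observation is NP-hard. Above the threshold we give an online algorithm for affine and log-linear families of dimension $d$. On every fixed data stream of known length $T$, its ELBO is within $O(dN^2\log^3(NT))$ of that of the best proposal in hindsight. The proofs rest on a new estimate, which shows that the particle system forgets its initial condition at an exponential rate independent of $N$.
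\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inference in a \emph{state-space model} (SSM) is commonly carried out by \emph{sequential Monte Carlo} (SMC), whose accuracy depends heavily on the proposal kernel that moves the particles. \emph{Variational SMC} ({\VSMC}), due to \citet{le}, \citet{maddison} and \citet{naesseth}, chooses this kernel by maximizing an \emph{evidence lower bound} (ELBO), the expected logarithm of the particle estimate of the likelihood. \citet{ovsmc} turned the idea into an algorithm for data streams, \emph{online} {\VSMC} ({\OVSMC}). Under strong mixing they proved that the mean field of this algorithm becomes small, provided that the data come from a time-homogeneous SSM and that the mean field is the gradient of some function.

One would like to know more, namely whether the \emph{best} proposal in a family can be learned, and whether this can be done online. There are two obstacles. First, with one particle {\VSMC} is ordinary structured variational inference, whose objective is not concave. Second, a change of proposal alters every later particle cloud. The {\OVSMC} update ignores this effect, and the maximizer of its criterion can fall short of the best ELBO by an amount linear in the number $T$ of observations (Section~\ref{subsec:myopic}).

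We show that both obstacles can be overcome with a number $N$ of particles that does not depend on $T$. The model is given but may vary in time, and the data are arbitrary. We keep the strong mixing assumption of \citet{ovsmc}: the transition, emission and proposal densities lie in $[\epsilon,1/\epsilon]$. Our main result, Theorem~\ref{thm:main}, states that the exact ELBO is strongly concave in the sequence of proposal kernels as soon as $N$ exceeds a fixed power of $1/\epsilon$. This holds along both mixtures and geometric interpolations, so it covers affine and log-linear families of any dimension. Conversely, when $N$ is below a smaller power of $1/\epsilon$, even approximate maximization is NP-hard (Theorem~\ref{thm:hard}). The worst-case number of particles at which proposal learning becomes a concave problem is therefore $\epsilon^{-\Theta(1)}$. For such families and above the threshold, we also obtain an online algorithm whose regret in the exact ELBO is polylogarithmic in $T$ (Theorem~\ref{thm:regret}). As far as the proposal is concerned, this removes the assumptions on the data and on the mean field, and it gives global optimality.

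In ordinary importance sampling, the variance of the weights is known to be convex over mixtures and exponential families \citep{ryu,akyildiz}, and regret bounds exist for it \citep{borsos}. It is also known that the gap between the log-likelihood and the ELBO is asymptotically a variance divided by $2N$ \citep{berard,maddison,domke}. These facts suggest our theorem but do not imply it. An approximation of the values of the ELBO does not control its curvature. Moreover, at fixed $N$ its error bound is linear in $T$, so it cannot yield sublinear regret. We need a bound on the second derivative that is uniform in the horizon and in the dimension of the family.

Other methods of proposal adaptation are developed by \citet{cornebise}, \citet{gu} and \citet{procope}, and other online variational objectives by \citet{osiwae} and \citet{chagneux}. We are not aware of an earlier concavity theorem or regret bound for the SMC ELBO at finite $N$. \citet{rainforth} showed that more particles can make gradients with respect to the proposal noisier. Our results identify a benefit to set against this cost.

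A key tool is a forgetting bound for the particle system (Proposition~\ref{prop:forget}). The contraction rate obtained by \citet{ovsmc} is $1-\epsilon^{7N+1}$. For weights that depend only on the current state, \citet{karjalainen} proved contraction by a constant factor every $O(\log N)$ steps. We combine their Hellinger argument with a new coupling. This allows weights that depend on the ancestor, and gives a rate independent of $N$ with constants polynomial in $1/\epsilon$.

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:method} describes the online algorithm. The results are stated in Section~\ref{sec:theory} and compared with the {\OVSMC} criterion in Section~\ref{sec:examples}. Their proofs are in the appendices.

\section{Background}\label{sec:background}

Let $\X$ be a measurable space with a reference probability measure $\nu$. At time $t$ the latent state moves according to a transition density $m_t(x,x')$, and the observation $y_t$ has likelihood $g_t(x')$. The state at time zero is a dummy variable with law $\nu$, so any initial density can be placed in $m_1$. The observations $y_1,\dots,y_T$ are fixed, and expectations refer only to the randomness of the algorithms. Put
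\[
q_t(x,x')=m_t(x,x')g_t(x'),\qquad Q_t(x,dx')=q_t(x,x')\,\nu(dx'),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t .
\]
We write $\mu f$ for $\int f\,d\mu$. The likelihood is $\nu Q_{0,T}1$, and the \emph{filter distribution} $\phi_t$ is the probability measure proportional to $\nu Q_{0,t}$.

\subsection{Sequential Monte Carlo Methods}

Let $r=(r_1,\dots,r_T)$ be a sequence of proposal transition densities, and let $w_t=q_t/r_t$. The particle filter starts from $\mu_0=\nu$. At time $t$ it draws $N$ conditionally independent pairs $\zeta_t^i=(\tilde\xi_{t-1}^i,\xi_t^i)$ from $\mu_{t-1}(dx)\,r_t(x,x')\,\nu(dx')$, and sets
\begin{equation}\label{eq:pf}
\Gamma_t=\frac1N\sum_{i=1}^N w_t(\zeta_t^i)\,\delta_{\xi_t^i},\qquad \mu_t=\frac{\Gamma_t}{\Gamma_t1}.
\end{equation}
Drawing the ancestors $\tilde\xi_{t-1}^i$ is multinomial resampling. We denote by $W_t^i$ the normalized weight of $\xi_t^i$, and by $n_t^i$ the number of times it is selected in the next resampling. The product $\hat Z_T=\prod_{t\le T}\Gamma_t1$ is an unbiased estimate of the likelihood.

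\subsection{Variational Inference}\label{subsec:vi}

The objective of {\VSMC} is
\[
\elbo(r)=\E[\log\hat Z_T].
\]
We shall compare it with the asymptotic relative variance of $\hat Z_T$ \citep{delmoral}. With $z_t=\phi_{t-1}Q_t1$ and $\beta_t=Q_{t,T}1/\phi_tQ_{t,T}1$, this is
\begin{equation}\label{eq:avar}
\avar(r)=\sum_{t=1}^T\left(\iint\frac{q_t(x,x')^2\beta_t(x')^2}{z_t^2\,r_t(x,x')}\,\phi_{t-1}(dx)\,\nu(dx')-1\right).
\end{equation}

An \emph{amortized} family uses one parameter $\lambda$ at all times. We let $\lambda$ range over a compact convex set $\mathsf\Lambda\subset\mathbb R^d$ of diameter at most $D$, where $D>0$. The family is \emph{affine} or \emph{log-linear} if, respectively,
\[
r_{\lambda,t}(x,x')=b_t(x,x')+\lambda\cdot\psi_t(x,x')
\qquad\text{or}\qquad
r_{\lambda,t}(x,x')\propto b_t(x,x')\,e^{\lambda\cdot\psi_t(x,x')} .
\]
The functions $b_t$ and $\psi_t$ may depend on $y_t$ in any way, and $|\psi_t|\le\kappa$. Affine families include mixtures of given kernels. Log-linear families include softmax proposals with a trainable last layer, and truncated Gaussians whose natural parameters are linear in fixed features.

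\section{Online Maximization of the Exact ELBO}\label{sec:method}

Split $\{1,\dots,T\}$ into consecutive blocks $\blk_1,\blk_2,\dots$ of length $\tau$, the last possibly shorter. The \emph{main filter} runs without interruption and uses a parameter $\lambda_b$ throughout $\blk_b$.

The effect of $\lambda_b$ is felt beyond its own block, so we wait for one more block before estimating it. We then run an \emph{auxiliary filter}, started from $\nu$ and with fresh randomness, over $\blk_{b-1}\cup\blk_b\cup\blk_{b+1}$, using the parameters $\lambda_{b-1},\lambda_b,\lambda_{b+1}$. Blocks that do not exist are omitted. If $\hat Z$ is the likelihood estimate of this run, we compute from the same run
\begin{equation}\label{eq:ghat}
\hat g_b=\sum_{t\in\blk_b}\sum_{i=1}^N\Big\{\big(1+NW_t^i-n_t^i\big)\log\hat Z-W_t^i\Big\}\nabla_\lambda\log r_{\lambda_b,t}(\zeta_t^i).
\end{equation}
This is the full score-function gradient \citep[Appendix~A]{le}. The part containing $NW_t^i-n_t^i$ comes from resampling and is the term that {\VSMC} normally discards.

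Algorithm~\ref{algo} feeds these estimates to the online Newton step of \citet{hazan}. To handle the delay it treats even and odd blocks separately, as in \citet{weinberger}. On average it needs four filter steps per observation, and it makes one Newton update per block. Only the last $3\tau$ observations are stored. The parameters are independent of the main filter's random numbers, so its likelihood estimate remains unbiased.

\begin{algorithm}[htb]
\caption{Online proposal learning}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} block length $\tau$, constant $\alpha>0$, starting values $\lambda_1,\lambda_2\in\mathsf\Lambda$.
\STATE set $A_{-1}=A_0=D^{-2}I$ and run the main filter through $\blk_1$;
\FOR{$b=1,2,\dots$}
\STATE run the main filter through $\blk_{b+1}$ with parameter $\lambda_{b+1}$;
\STATE run the auxiliary filter and compute $\hat g_b$ by \eqref{eq:ghat};
\STATE set $A_b\gets A_{b-2}+\alpha\,\hat g_b\hat g_b^\top$;
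\STATE let $\lambda_{b+2}$ be the projection of $\lambda_b+A_b^{-1}\hat g_b$ on $\mathsf\Lambda$ in the norm $|v|_{A_b}=(v^\top A_bv)^{1/2}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\begin{assumption}\label{ass:mix}
There is $\epsilon\in(0,1/2]$ such that $m_t$ and $g_t$ take values in $[\epsilon,1/\epsilon]$ for all $t$.
\end{assumption}

A proposal sequence is \emph{admissible} if every $r_t$ also takes values in $[\epsilon,1/\epsilon]$. Throughout, $C$ and $N_0$ denote numbers of the form $\epsilon^{-K}$ with $K$ a universal constant, and $C$ may change from line to line. In particular, they do not depend on $N$, $T$, $\X$, the data or the family of proposals. For functions on $\X^2$, $\|\cdot\|_p$ is the norm of $L^p(\nu\otimes\nu)$.

\begin{proposition}\label{prop:forget}
Let Assumption~\ref{ass:mix} hold, let $r$ be admissible and let $N\ge N_0$. For all $s\le t$ and all probability measures $\mu,\mu'$, the laws of $\mu_t$ given $\mu_s=\mu$ and given $\mu_s=\mu'$ are within total variation distance $Ne^{-(t-s)/C}$.
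\end{proposition}

The next result says that the first two derivatives of $\elbo$ are close to those of $-\avar/(2N)$, in norms that involve neither the horizon nor a dimension.

\begin{proposition}\label{prop:deriv}
Let Assumption~\ref{ass:mix} hold and let $N\ge N_0$. Let $\sigma\mapsto r^\sigma$ be a path of admissible sequences that is twice continuously differentiable in the supremum norm, with derivatives $\dot r$ and $\ddot r$. Then
\begin{align*}
\left|\frac{d}{d\sigma}\Big(\elbo+\frac{\avar}{2N}\Big)(r^\sigma)\right|&\le\frac{C}{N^{3/2}}\sum_{t=1}^T\|\dot r_t\|_1,\\
\left|\frac{d^2}{d\sigma^2}\Big(\elbo+\frac{\avar}{2N}\Big)(r^\sigma)\right|&\le\frac{C}{N^{3/2}}\sum_{t=1}^T\big(\|\dot r_t\|_2^2+\|\ddot r_t\|_1\big).
\end{align*}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:mix} hold, let $N\ge N_0$, and let $r$ and $r^*$ be admissible. For $\sigma\in[0,1]$, define $r^\sigma$ either by $r_t^\sigma=(1-\sigma)r_t+\sigma r_t^*$ or by $r_t^\sigma(x,\cdot)\propto r_t(x,\cdot)^{1-\sigma}r_t^*(x,\cdot)^\sigma$. Then
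\[
\frac{d^2}{d\sigma^2}\elbo(r^\sigma)\le-\frac1{CN}\sum_{t=1}^T\|r_t^*-r_t\|_2^2 .
\]
\end{theorem}

Segments in $\mathsf\Lambda$ correspond to paths of the first kind in an affine family, and of the second kind in a log-linear one.

\begin{assumption}\label{ass:family}
The family is affine or log-linear, and $r_\lambda$ is admissible for every $\lambda\in\mathsf\Lambda$.
\end{assumption}

\begin{corollary}\label{cor:batch}
Let Assumptions~\ref{ass:mix} and~\ref{ass:family} hold and let $N\ge N_0$. Then $\lambda\mapsto\elbo(r_\lambda)$ is concave. With $n$ runs of the particle filter, averaged projected stochastic gradient ascent finds a parameter whose expected ELBO is within $C\kappa DNT^2/\sqrt n$ of the maximum.
\end{corollary}

Thus polynomially many runs suffice for any inverse polynomial accuracy. With too few particles, a far weaker goal is already intractable.

\begin{theorem}\label{thm:hard}
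There is a universal constant $K_1$ such that the following problem is NP-hard for every fixed $N\ge1$ and $\epsilon\le(2N)^{-K_1}$. Given a two-state model and an affine family indexed by $[0,1]^d$ that satisfy Assumptions~\ref{ass:mix} and~\ref{ass:family}, find $\lambda$ with
\[
\elbo(r_\lambda)\ge\max_{\lambda'}\elbo(r_{\lambda'})-T .
\]
For such $N$ and $\epsilon$, concavity can fail already when $T=2$.
\end{theorem}

Our last result compares the adaptive filter with a filter that has used the best parameter from the start, and has therefore generated its own particle clouds.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{ass:mix} and~\ref{ass:family} hold and let $N\ge N_0$. There is a universal constant $K_2$ such that Algorithm~\ref{algo}, with $\tau=\lceil\epsilon^{-K_2}\log(NT)\rceil$ and $\alpha=\epsilon^{K_2}(N\tau)^{-2}$, satisfies for every fixed data sequence
\[
\max_{\lambda\in\mathsf\Lambda}\elbo(r_\lambda)-\E[\log\hat Z_T]\le C\,dN^2\log^3\!\big(NT(1+\kappa D)\big),
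\]
where $\hat Z_T$ is the likelihood estimate of the main filter.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{A Single Step}

The proposal update of {\OVSMC} is a stochastic gradient step for $\E[\log\Gamma_t1\mid\mu_{t-1}]$, with the cloud $\mu_{t-1}$ held fixed. This criterion is concave in $r_t$ for every sample size $N$. Indeed, the identity $\log a=\int_0^\infty(e^{-u}-e^{-ua})\,du/u$ shows that it equals
\[
\int_0^\infty\left\{e^{-u}-\Big(\iint r_t\,e^{-uq_t/(Nr_t)}\,d\mu_{t-1}\,d\nu\Big)^N\right\}\frac{du}u ,
\]
and $r\mapsto re^{-c/r}$ is nonnegative and convex on $(0,\infty)$. The failure of concavity in Theorem~\ref{thm:hard} therefore comes entirely from the interaction between time steps.

\subsection{The Cost of Ignoring Later Steps}\label{subsec:myopic}

Let $\X=\{0,1\}$ with $\nu$ uniform, and let $T$ be even. At odd times take $m_t=g_t=1$ and propose state $1$ with probability $\lambda\in[1/2,5/8]$. At even times take $m_t(x,x')=1/2+\mathbf 1\{x=x'\}$, $g_t(x')=1/2+x'$ and $r_t=1$.

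By Jensen's inequality, the one-step criterion is maximized at $\lambda=1/2$, where the weights at odd times are constant. On the other hand, $\beta_t=(3/4,5/4)$ at odd times, so $\avar(r_{1/2})-\avar(r_{5/8})=T/32$. Proposition~\ref{prop:deriv} gives
\[
\elbo(r_{5/8})-\elbo(r_{1/2})=\frac{T}{64N}+O(TN^{-3/2}).
\]
For every large $N$, the maximizer of the {\OVSMC} criterion thus has linear regret, whereas Algorithm~\ref{algo} has polylogarithmic regret.

\section{Conclusions}

Under strong mixing, the number of particles governs the difficulty of proposal learning over affine families. Below one power of $1/\epsilon$ the problem is NP-hard. Above another it is concave, also for log-linear families, and can be solved online with no assumption on how the data were generated.

The results have clear limits. The exponent in $N_0$ is large and we have not tried to compute it. The regret bound uses a crude gradient estimator. Since proposals differ by $O(T/N)$ in the ELBO, it is informative only when $T$ exceeds $dN^3$ by logarithmic factors. We do not treat unbounded weights, the training of hidden layers, or the simultaneous estimation of model parameters. For the last problem global concavity cannot hold in general, because the log-likelihood itself need not be concave.

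\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:regret}}

The argument has four parts.
\begin{itemize}
\item Section~\ref{app:prel} normalizes the model and introduces derivatives of functions of a measure.
\item Section~\ref{app:inter} shows that each differentiation with respect to a proposal gains a factor $1/N$, and that the particle dynamics preserves smoothness.
\item Section~\ref{app:main} derives Proposition~\ref{prop:deriv}, Theorems~\ref{thm:main} and~\ref{thm:regret}, and Corollary~\ref{cor:batch}.
\item Section~\ref{app:aux} proves Proposition~\ref{prop:forget}, using only Section~\ref{app:prel}.
\end{itemize}
We assume $N\ge N_0\ge4$. Constants implicit in $O(\cdot)$ are of the same form as $C$.

\subsection{Preliminaries}\label{app:prel}

Dividing $q_t$ by $z_t$ shifts $\elbo$ by a constant and leaves the particle dynamics unchanged. We may therefore assume that $\phi_{t-1}Q_t=\phi_t$ and $\beta_t=Q_{t,T}1$. Two values of $Q_{s,t}1$ differ by at most the factor $\sup q_{s+1}/\inf q_{s+1}$, and $\phi_sQ_{s,t}1=1$. After replacing $\epsilon$ by a fixed power of itself, we may thus also assume that
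\[
q_t,\quad r_t,\quad w_t,\quad Q_{s,t}1,\quad d\phi_t/d\nu\qquad\text{take values in }[\epsilon,1/\epsilon].
\]

The Markov operator $f\mapsto Q_{s,t}f/Q_{s,t}1$ is a product of $t-s$ Markov kernels, each of which dominates $\epsilon^2$ times a probability measure. With $\rho=1-\epsilon^2$ and $\osc f=\sup f-\inf f$, this gives
\begin{equation}\label{eq:contract}
\osc\frac{Q_{s,t}f}{Q_{s,t}1}\le\rho^{t-s}\osc f,
\qquad\text{and}\qquad
\|Q_{s,t}f\|_\infty\le C\rho^{t-s}\|f\|_\infty\quad\text{if }\phi_tf=0 .
\end{equation}
We need the following classical estimate \citep{guionnet}.

\begin{lemma}\label{lem:moment}
If the filter starts at time $s$ from any probability measure, then
\[
\|\mu_tf-\phi_tf\|_{L^4}\le C(N^{-1/2}+\rho^{t-s})\|f\|_\infty .
\]
The term $\rho^{t-s}$ is absent if $\mu_s=\phi_s$.
\end{lemma}

\begin{proof}
Let $c_u=\mu_uQ_{u,t}f/\mu_uQ_{u,t}1$, so that $c_t=\mu_tf$. By \eqref{eq:contract}, $|c_s-\phi_tf|\le\rho^{t-s}\osc f$, and the difference vanishes if $\mu_s=\phi_s$. Moreover $c_u-c_{u-1}=\Gamma_uk_u/\Gamma_uQ_{u,t}1$, where $k_u=Q_{u,t}(f-c_{u-1})$ satisfies $\|k_u\|_\infty\le C\rho^{t-u}\|f\|_\infty$. Given the past, $\Gamma_uk_u$ is an average of $N$ independent centered variables. Hence $\|c_u-c_{u-1}\|_{L^4}\le C\rho^{t-u}N^{-1/2}\|f\|_\infty$, and we sum over $u$.
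\end{proof}

Let $\dom$ be the convex set of nonnegative measures with total mass in $[\epsilon/2,1/\epsilon]$, and put $\|h\|=|h|(\X)$ for signed measures. Every function $F$ on $\dom$ that we differentiate is a smooth function of finitely many integrals $\gamma^{\otimes n}f$ with $f$ bounded and measurable, and is defined on a neighborhood of $\dom$. Its derivatives $D^jF(\gamma)[h_1,\dots,h_j]$ are therefore integrals of bounded measurable kernels against $h_1\otimes\dots\otimes h_j$, and Fubini's theorem applies to them. Set
\[
[F]_k=\max_{1\le j\le k}\ \sup_{\gamma\in\dom}\ \sup_{\|h_1\|,\dots,\|h_j\|\le1}\big|D^jF(\gamma)[h_1,\dots,h_j]\big| .
\]
Only derivatives of order at most $26$ occur, so we ignore the dependence of constants on $k$. Note that $\osc F\le C[F]_1$.

A function of a probability measure is always extended to $\dom$ by $F(\gamma)=F(\gamma/\gamma1)$, and is then called \emph{scale-free}. The derivatives of $\gamma\mapsto\gamma/\gamma1$ are bounded by $C$ and have mass zero. To bound $[F]_k$ up to a factor $C$ for such a function, it therefore suffices to differentiate at probability measures in directions of mass zero.

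Define
\[
P_tF(\mu)=\E[F(\Gamma_t)\mid\mu_{t-1}=\mu],\qquad \bar P_tF(\mu)=F(\mu Q_t),\qquad R_t=P_t-\bar P_t ,
\]
and put $P_{s,t}=P_{s+1}\cdots P_t$ and $\bar P_{s,t}=\bar P_{s+1}\cdots\bar P_t$. For scale-free $F$ we have $P_{s,t}F(\mu)=\E[F(\mu_t)\mid\mu_s=\mu]$ and $\bar P_{s,t}F(\mu)=F(\mu Q_{s,t})$. Since $\|hQ_{s,t}\|\le\|h\|/\epsilon$,
\begin{equation}\label{eq:limitflow}
[\bar P_{s,t}F]_k\le C[F]_k .
\end{equation}

To obtain integral norms in Proposition~\ref{prop:deriv}, we need one more notion. We say that $G$ has \emph{envelope} $e$ if $G(\gamma)=\int H(x,\gamma)\,\gamma(dx)$ with $\|H(x,\cdot)\|_\infty+[H(x,\cdot)]_6\le e(x)$. For $j\le6$, the product rule then gives
\begin{equation}\label{eq:env}
|D^jG(\gamma)[h_1,\dots,h_j]|\le(\gamma e)\prod_l\|h_l\|+\sum_l(|h_l|e)\prod_{l'\ne l}\|h_{l'}\| .
\end{equation}

\subsection{Intermediate results}\label{app:inter}

In the next two lemmas $t$ is fixed. We let $Z_i=w_t(\zeta_t^i)\delta_{\xi_t^i}$, with ancestors drawn from $\mu$, so that $\E Z_i=\mu Q_t$. For a fixed measure $\gamma_0$ and $n\le N$, put
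\[
\Gamma^{(n)}=\gamma_0+\frac1N\sum_{i=1}^nZ_i .
\]

\begin{lemma}\label{lem:step}
The following bounds hold.
\begin{itemize}
\item[(i)] If $\Gamma^{(n)}$ always lies in $\dom$, then $[\,\mu\mapsto\E F(\Gamma^{(n)})\,]_k\le C[F]_k$.
\item[(ii)] $[P_tF]_k\le CN^k\osc F$.
\item[(iii)] $[R_tF]_k\le CN^{-1}[F]_{k+2}$.
\item[(iv)] If $G$ has envelope $e$, then $[P_tG]_6\le C\,\nu e$ and $\|R_tG\|_\infty\le CN^{-1}\nu e$.
\end{itemize}
\end{lemma}

\begin{proof}
The function in (i) is a symmetric $n$-linear form evaluated at $(\mu,\dots,\mu)$. Every direction of mass zero is a multiple of a difference $h_l^+-h_l^-$ of probability measures. The derivative of order $j\le n$ in such directions equals $n(n-1)\cdots(n-j+1)$ times
\begin{equation}\label{eq:altsum}
\E\sum_{\iota\in\{+,-\}^j}\Big(\prod_l\iota_l\Big)F\Big(\gamma_0+\frac1N\sum_{l\le j}Z_l^{\iota_l}+\frac1N\sum_{j<i\le n}Z_i\Big),
\end{equation}
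where the ancestor of $Z_l^\pm$ has law $h_l^\pm$. Derivatives of order $j>n$ vanish. The alternating sum is at most $2^j\osc F$ in absolute value, which gives (ii). It is also an average of $N^{-j}D^jF[Z_1^+-Z_1^-,\dots,Z_j^+-Z_j^-]$ over points of $\dom$, which gives (i). Whatever the law of its ancestor, a weighted particle $Z$ satisfies $\E[Ze]\le\nu e/\epsilon$. Inserting \eqref{eq:env} in the same average gives the first part of (iv).

Next put $Y_j=Z_j-\mu Q_t$ and $\Gamma^{j,u}=\mu Q_t+N^{-1}(Y_1+\dots+Y_{j-1}+uY_j)$, which lies in $\dom$ for $u\in[0,1]$. Add the $Y_j$ one at a time and apply Taylor's formula. The first-order terms have mean zero, so
\begin{equation}\label{eq:lindeberg}
R_tF(\mu)=\frac1{N^2}\sum_{j=1}^N\int_0^1(1-u)\,\E\,D^2F(\Gamma^{j,u})[Y_j,Y_j]\,du .
\end{equation}
Together with \eqref{eq:env}, this gives the second part of (iv).

For (iii), observe that $\mu$ enters each expectation in \eqref{eq:lindeberg} in three ways. It enters through $\mu Q_t$, which is linear and bounded. It enters linearly through the law of $Z_j$. Finally, it enters through the law of $Z_1,\dots,Z_{j-1}$, where the argument based on \eqref{eq:altsum} applies. Treat these as three separate variables. Every mixed derivative of total order at most $k$ is then bounded by $C[F]_{k+2}$, and summing over $j$ proves (iii).
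\end{proof}

The next identity uses a leave-one-out cancellation familiar from gradient estimators for importance-weighted bounds \citep{tucker,lievin}.

\begin{lemma}\label{lem:grad}
Let $r_t$ depend on $\sigma$ as in Proposition~\ref{prop:deriv}, and suppose that $\Gamma^{(n-1)}$ and $\Gamma^{(n)}$ always lie in $\dom$. Then
\[
\frac d{d\sigma}\E F(\Gamma^{(n)})=-\frac n{N^2}\iint\dot r_t(x,x')\int_0^{w_t(x,x')}v\,\E\,D^2F\Big(\Gamma^{(n-1)}+\frac vN\delta_{x'}\Big)[\delta_{x'},\delta_{x'}]\,dv\,\mu(dx)\,\nu(dx').
\]
\end{lemma}

\begin{proof}
Put $f_{x'}(v)=\E F(\Gamma^{(n-1)}+v\delta_{x'}/N)$. By symmetry and the identity $r_t\dot w_t=-\dot r_tw_t$, the derivative is
\[
n\iint\dot r_t\,\{f_{x'}(w_t)-w_tf_{x'}'(w_t)\}\,d\mu\,d\nu .
\]
The value $f_{x'}(0)$ does not depend on $x'$, and $\int\dot r_t(x,x')\,\nu(dx')=0$. We may therefore subtract $f_{x'}(0)$ inside the braces. The claim follows from $f(w)-wf'(w)-f(0)=-\int_0^wvf''(v)\,dv$.
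\end{proof}

We now iterate the one-step bounds. The expansion around the limiting flow is of the kind used for weak errors of mean-field systems \citep{chassagneux}.

\begin{lemma}\label{lem:smooth}
For each $k\le8$ there are numbers $a_n$, depending only on $k$, $N$ and $\epsilon$, such that $\sum_{n\ge0}a_n\le C(\log N)^{k+1}$ and
\[
[P_{s,s+n}F]_k\le a_n[F]_{3k}
\]
for all $s,n$ and all scale-free $F$.
\end{lemma}

\begin{proof}
Let $t=s+n$, and iterate $k$ times the identity
\[
P_{s,t}=\bar P_{s,t}+\sum_{u=s+1}^tP_{s,u-1}R_u\bar P_{u,t} .
\]
This writes $P_{s,t}F$ as a sum of at most $C(n+1)^k$ terms. The terms with fewer than $k$ factors $R$ contain no factor $P$. By \eqref{eq:limitflow} and Lemma~\ref{lem:step}(iii), their seminorm $[\,\cdot\,]_k$ is at most $C[F]_{3k}$. The remaining terms have the form $P_{s,u-1}H$ with $[H]_k\le CN^{-k}[F]_{3k}$. They obey the same bound, by Lemma~\ref{lem:step}(ii) and because Markov operators do not increase oscillation. Hence $[P_{s,t}F]_k\le C(n+1)^k[F]_{3k}$.

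For $n\ge1$, Lemma~\ref{lem:step}(ii) and Proposition~\ref{prop:forget} also give
\[
[P_{s,t}F]_k\le CN^k\osc(P_{s+1,t}F)\le CN^{k+1}e^{-n/C}[F]_1 .
\]
Use the first bound for $n\le C(k+1)\log N$ and the second for larger $n$.
\end{proof}

\subsection{Proof of the main results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:deriv}]
Give each $r_t$ its own copy of the parameter $\sigma$, and let $\partial_t$ denote differentiation in that copy. Put $e_t(x)=\int|\dot r_t(x,x')|\,\nu(dx')$, so that $\nu e_t=\|\dot r_t\|_1$ and $\nu(e_t^2)\le\|\dot r_t\|_2^2$.

\emph{Step 1: the value of a particle cloud.} Let $f_u(\gamma)=\log(\gamma\beta_u)$ and
\[
F_t(\gamma)=\log(\gamma1)+\E\Big[\sum_{u>t}\log(\Gamma_u1)\ \Big|\ \mu_t=\gamma/\gamma1\Big].
\]
Since $\beta_{u-1}=Q_u\beta_u$ and $\beta_T=1$,
\[
\sum_{u>t}\log(\Gamma_u1)=\log(\mu_t\beta_t)+\sum_{u>t}\big\{f_u(\Gamma_u)-f_u(\mu_{u-1}Q_u)\big\}.
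\]
Consequently $F_t=f_t+\sum_{u>t}P_{t,u-1}R_uf_u$. As $[f_u]_{26}\le C$, Lemmas~\ref{lem:step}(iii) and~\ref{lem:smooth} yield
\begin{equation}\label{eq:value}
[F_t-f_t]_8\le\frac{C(\log N)^9}N\le\frac C{\sqrt N},\qquad [F_t]_8\le C .
\end{equation}

The function $F_t$ depends only on the proposals after time $t$, and
\[
\elbo=\sum_{u<t}\E\log(\Gamma_u1)+\E\,P_tF_t(\mu_{t-1}).
\]
By Lemma~\ref{lem:grad} with $\gamma_0=0$, we have $\partial_t\elbo=\E\,G_t(\mu_{t-1})$, where
\begin{align}
G_t(\mu)&=-\frac1N\iint\dot r_t(x,x')\int_0^{w_t(x,x')}v\,J_t(x',v,\mu)\,dv\,\mu(dx)\,\nu(dx'),\label{eq:G}\\
J_t(x',v,\mu)&=\E\,D^2F_t\Big(\Gamma^{(N-1)}+\frac vN\delta_{x'}\Big)[\delta_{x'},\delta_{x'}].\notag
\end{align}
By Lemma~\ref{lem:step}(i) and \eqref{eq:value}, $J_t$ and its derivatives in $\mu$ up to order six are bounded by $C$. Hence
\begin{equation}\label{eq:Genv}
G_t\text{ has envelope }Ce_t/N .
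\end{equation}
Furthermore, $D^2f_t(\gamma)[\delta_{x'},\delta_{x'}]=-\beta_t(x')^2/(\gamma\beta_t)^2$, and $\Gamma^{(N-1)}\beta_t$ is within $C/\sqrt N$ of $\mu\beta_{t-1}$ in $L^2$. Thus, uniformly in $x'$, $v\le1/\epsilon$ and $\mu$,
\begin{equation}\label{eq:J}
J_t(x',v,\mu)=-\frac{\beta_t(x')^2}{(\mu\beta_{t-1})^2}+O(N^{-1/2}).
\end{equation}

\emph{Step 2: averaging over the cloud.} For every bounded $f$,
\begin{equation}\label{eq:avg}
\E\,\mu_t|f|\le C\,\nu|f|,\qquad\left|\E\frac{\mu_tf}{(\mu_t\beta_t)^2}-\phi_tf\right|\le\frac{C}{\sqrt N}\,\nu|f| .
\end{equation}
Both claims are trivial for $t=0$. For $t\ge1$ the first follows from $\mu_t\le\Gamma_t/\epsilon$. For the second, the function $G(\mu)=\mu f/(\mu\beta_t)^2$ has envelope $C|f|$. By Lemma~\ref{lem:step}(iv), up to an error $C\nu|f|/N$ we may replace $\E\,G(\mu_t)$ by the expectation of
\[
G(\mu_{t-1}Q_t)=\frac{(\mu_{t-1}Q_tf)(\mu_{t-1}Q_t1)}{(\mu_{t-1}\beta_{t-1})^2}.
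\]
Since $\|Q_tf\|_\infty\le\nu|f|/\epsilon$, Lemma~\ref{lem:moment} completes the proof of \eqref{eq:avg}.

Combining \eqref{eq:G}, \eqref{eq:J} and \eqref{eq:avg} gives
\[
\partial_t\elbo=\frac1{2N}\iint\dot r_t\,w_t^2\beta_t^2\,d\phi_{t-1}\,d\nu+O\big(N^{-3/2}\|\dot r_t\|_1\big),
\]
where $\beta_t$ is evaluated at the second variable. The integral equals $-\partial_t\avar$, so the first inequality of the proposition follows.

\emph{Step 3: diagonal second derivatives.} Differentiating \eqref{eq:G} once more,
\begin{align*}
\partial_tG_t(\mu)={}&-\frac1N\iint\ddot r_t\int_0^{w_t}vJ_t\,dv\,d\mu\,d\nu+\frac1N\iint\frac{\dot r_t^2}{r_t}\,w_t^2\,J_t(x',w_t,\mu)\,d\mu\,d\nu\\
&-\frac1N\iint\dot r_t\int_0^{w_t}v\,\partial_tJ_t\,dv\,d\mu\,d\nu .
\end{align*}
Apply Lemma~\ref{lem:grad} to the function $D^2F_t(\cdot)[\delta_{x'},\delta_{x'}]$, with $n=N-1$ and $\gamma_0=v\delta_{x'}/N$. This gives $|\partial_tJ_t|\le C\mu e_t/N$. The last term is therefore at most $CN^{-2}\mu(e_t^2)$ in absolute value. Using \eqref{eq:J} and \eqref{eq:avg}, we obtain
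\[
\partial_t^2\elbo=\frac1{2N}\iint\Big(\ddot r_t-\frac{2\dot r_t^2}{r_t}\Big)w_t^2\beta_t^2\,d\phi_{t-1}\,d\nu+O\big(N^{-3/2}(\|\dot r_t\|_2^2+\|\ddot r_t\|_1)\big).
\]
The integral equals $-\partial_t^2\avar$.

\emph{Step 4: mixed second derivatives.} Let $s<t$. Then $\partial_s\partial_t\avar=0$, while
\[
\partial_s\partial_t\elbo=\E\big[(\partial_sP_s)(P_{s,t-1}G_t)(\mu_{s-1})\big].
\]
If $s\le t-2$, then \eqref{eq:Genv}, Lemma~\ref{lem:step}(iv) and Lemma~\ref{lem:smooth} with $k=2$ give
\[
[P_{s,t-2}P_{t-1}G_t]_2\le CN^{-1}a_{t-2-s}\|\dot r_t\|_1 .
\]
By Lemma~\ref{lem:grad} and \eqref{eq:avg},
\[
|\partial_s\partial_t\elbo|\le CN^{-2}a_{t-2-s}\|\dot r_s\|_1\|\dot r_t\|_1 .
\]
If $s=t-1$, apply Lemma~\ref{lem:grad} directly to $G_t$, and use \eqref{eq:env} and \eqref{eq:avg}:
\[
|\partial_s\partial_t\elbo|\le\frac C{N^2}\iint|\dot r_s(x,x')|\,\{\nu e_t+e_t(x')\}\,\nu(dx)\,\nu(dx')\le\frac C{N^2}\|\dot r_s\|_2\|\dot r_t\|_2 .
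\]
Since $2\|\dot r_s\|_2\|\dot r_t\|_2\le\|\dot r_s\|_2^2+\|\dot r_t\|_2^2$, it follows that
\[
\sum_{s<t}|\partial_s\partial_t\elbo|\le\frac{C(\log N)^3}{N^2}\sum_t\|\dot r_t\|_2^2 .
\]
Together with Step~3, this proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both paths take values in $[\epsilon^2,\epsilon^{-2}]$, so Proposition~\ref{prop:deriv} applies with $\epsilon^2$ in place of $\epsilon$. On the first path, $\dot r_t=r_t^*-r_t$ and $\ddot r_t=0$. On the second,
\[
\dot r_t=r_t^\sigma\chi,\qquad \ddot r_t=r_t^\sigma\Big(\chi^2-\int\chi^2r_t^\sigma\,d\nu\Big),
\]
where $\chi(x,\cdot)$ is $\log(r_t^*/r_t)(x,\cdot)$ minus its mean under $r_t^\sigma(x,\cdot)$. Variances under the measures $r_t^\sigma(x,\cdot)\nu$ agree up to a factor $C$, so the norms $\|\dot r_t\|_2$ at different $\sigma$ do too. Their supremum is at least $\|r_t^*-r_t\|_2$, and each is at most $C\|\log(r_t^*/r_t)\|_2$. Hence, on both paths,
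\begin{equation}\label{eq:compare}
C^{-1}\|r_t^*-r_t\|_2\le\|\dot r_t\|_2\le C\|r_t^*-r_t\|_2,\qquad\|\dot r_t\|_\infty\le C .
\end{equation}
On both paths we also have $\|\ddot r_t\|_1\le C\|\dot r_t\|_2^2$ and $2\dot r_t^2/r_t^\sigma-\ddot r_t\ge\dot r_t^2/r_t^\sigma$. The latter gives $d^2\avar/d\sigma^2\ge C^{-1}\sum_t\|\dot r_t\|_2^2$. By Proposition~\ref{prop:deriv},
\[
\frac{d^2}{d\sigma^2}\elbo(r^\sigma)\le\Big(-\frac1{CN}+\frac C{N^{3/2}}\Big)\sum_t\|\dot r_t\|_2^2 .
\]
For $N\ge4C^4$, the claim follows from \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Concavity follows from Theorem~\ref{thm:main}. With a single block of length $T$, the estimator \eqref{eq:ghat} is unbiased for the gradient and has norm at most $M=C\kappa NT^2$. For a concave function and such an estimator, the average of $n$ projected gradient iterates with step size $D/(M\sqrt n)$ has expected error at most $DM/\sqrt n$ \citep[Section~2.2]{nemirovski}.
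\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Write $\elbo(\lambda_1,\lambda_2,\dots)$ for the ELBO when block $b$ uses $\lambda_b$, and $\nabla_b$ for the gradient in $\lambda_b$. The parameters are independent of the main filter's random numbers, so $\E\log\hat Z_T=\E\,\elbo(\lambda_1,\lambda_2,\dots)$. Fix $\lambda\in\mathsf\Lambda$ and put
\[
v_b=\lambda-\lambda_b,\qquad M_b=\sum_{t\in\blk_b}\|r_{\lambda,t}-r_{\lambda_b,t}\|_2^2 .
\]
Theorem~\ref{thm:main} and Taylor's formula give
\begin{equation}\label{eq:linearize}
\elbo(r_\lambda)-\elbo(\lambda_1,\lambda_2,\dots)\le\sum_b\Big(v_b\cdot\nabla_b\elbo-\frac{M_b}{CN}\Big).
\end{equation}

\emph{Step 1: the gradient estimate.} Regard all the parameters as fixed, and let $\chi_t^i=v_b\cdot\nabla_\lambda\log r_{\lambda_b,t}(\zeta_t^i)$. By \eqref{eq:compare} and the first bound in \eqref{eq:avg}, $|\chi_t^i|\le C$ and $\sum_{t\in\blk_b}\E(\chi_t^1)^2\le CM_b$. Put
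\[
S=\sum_{t\in\blk_b}\sum_i(1+NW_t^i-n_t^i)\chi_t^i,\qquad S'=\sum_{t\in\blk_b}\sum_iW_t^i\chi_t^i .
\]
In the direction $v_b$, the derivative of the log-density of the particles and ancestor indices is $S$. The derivative of the log-likelihood estimate, with these variables held fixed, is $-S'$. The variable $S$ is a sum of martingale differences, one for each mutation and each ancestor draw. Therefore $|S|\le CN\tau$ and $\E S^2\le CNM_b$. Also $\E S'^2\le C\tau M_b$. In the auxiliary run, $v_b\cdot\hat g_b=S\log\hat Z-S'$ and $|\log\hat Z|\le C\tau$, so
\begin{equation}\label{eq:second}
\E(v_b\cdot\hat g_b)^2\le CN\tau^2M_b .
\end{equation}

For the main filter,
\[
v_b\cdot\nabla_b\elbo=\sum_{u>(b-1)\tau}\E[S\log(\Gamma_u1)]-\E S' .
\]
The same formula for the auxiliary filter, with the sum restricted to $u\le(b+1)\tau$, gives $\E[v_b\cdot\hat g_b]$. We compare the two using Proposition~\ref{prop:forget}. Since $S$ is centered and is determined by time $b\tau+1$, the terms with $u>(b+1)\tau$ contribute at most $CN^2\tau e^{-\tau/C}$. The remaining terms form the expectation of a function of $\mu_{(b-1)\tau}$. This function is the same for both filters and is bounded by $CN\tau^2$, and the two laws of $\mu_{(b-1)\tau}$ are within distance $Ne^{-\tau/C}$. If $K_2$ is large enough, then
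\begin{equation}\label{eq:bias}
\big|v_b\cdot\nabla_b\elbo-\E[v_b\cdot\hat g_b]\big|\le CN^2\tau^2e^{-\tau/C}\le1/T ,
\end{equation}
whatever the values of the parameters.

In the algorithm, $\lambda_{b-1},\lambda_b,\lambda_{b+1}$ are determined before $\hat g_b$ is drawn. Hence \eqref{eq:second} and \eqref{eq:bias} hold with conditional expectations. For the last block we generate $\hat g_b$ for the purpose of the proof only. For large $K_2$, \eqref{eq:linearize} now gives
\begin{equation}\label{eq:reduce}
\elbo(r_\lambda)-\E\log\hat Z_T\le1+\E\sum_b\Big(v_b\cdot\hat g_b-\frac\alpha2(v_b\cdot\hat g_b)^2\Big).
\end{equation}

\emph{Step 2: the Newton update.} We follow \citet{hazan}. Projection does not increase the distance to $\lambda$, so $|v_{b+2}|_{A_b}^2\le|v_b-A_b^{-1}\hat g_b|_{A_b}^2$. Rearranging,
\[
2v_b\cdot\hat g_b-\alpha(v_b\cdot\hat g_b)^2\le|v_b|_{A_{b-2}}^2-|v_{b+2}|_{A_b}^2+\hat g_b^\top A_b^{-1}\hat g_b .
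\]
Moreover,
\[
\alpha\,\hat g_b^\top A_b^{-1}\hat g_b=1-\frac{\det A_{b-2}}{\det A_b}\le\log\frac{\det A_b}{\det A_{b-2}} .
\]
These bounds telescope over even and over odd $b$. The sum in \eqref{eq:reduce} is therefore at most
\[
1+\frac d\alpha\log\Big(1+\alpha D^2\sum_b|\hat g_b|^2\Big).
\]
Since $|\hat g_b|\le C\kappa N\tau^2$, substituting the values of $\alpha$ and $\tau$ proves the theorem.
\end{proof}

\subsection{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
We couple two filters started at time $s$, and mark the second with primes. We first bring their empirical averages within $N^{-3/4}$ of each other, which is much less than the Monte Carlo error. We then merge them in a single step.

Run the filters independently for $C\log N$ steps. By Lemma~\ref{lem:moment}, from then on each of them satisfies, under any coupling,
\begin{equation}\label{eq:burn}
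\|\mu_tf-\phi_tf\|_{L^4}\le CN^{-1/2}\|f\|_\infty,\qquad\|\Gamma_t1-1\|_{L^4}\le CN^{-1/2}.
\end{equation}

\emph{Step 1: a representation of resampling.} Give particle $\xi_t^i$ an independent Poisson process of rate $w_t(\zeta_t^i)$ on $[0,\infty)$. Given the weighted particles, the owners of the successive points are independent with law $(W_t^i)_i$, and are independent of the arrival times. The first $N$ points therefore realize multinomial resampling. Let $\tilde\mu_t$ be the empirical measure of the resampled positions.

Let $c^i$ be the number of points of particle $i$ in $[0,2/\epsilon]$. The total count is conditionally Poisson with mean at least $2N$, so it is at least $N$ except with probability at most $e^{-N/4}$. Given $\mu_{t-1}$, the pairs $(\xi_t^i,c^i)$ are independent. With respect to the product of $\nu$ and counting measure, they have density
\[
\pi_t(x',j)=\mu_{t-1}k_{x',j},\qquad k_{x',j}(x)=r_t(x,x')\operatorname{Poi}\big(j;\,2w_t(x,x')/\epsilon\big),
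\]
where $\operatorname{Poi}(j;a)=e^{-a}a^j/j!$. Given these pairs, the points in $[0,2/\epsilon]$ are independent and uniform.

Let $\bar k_j=\epsilon^{-1}\sup_{a\le2/\epsilon^2}\operatorname{Poi}(j;a)$, so that $k_{x',j}\le\bar k_j$. For $j\ge2/\epsilon^2$ the supremum is attained at $a=2/\epsilon^2$. Hence $\sum_j(1+j^2)\bar k_j\le C$, and \eqref{eq:burn} gives
\begin{equation}\label{eq:tv}
\E\sum_j(1+j^2)\int|\pi_t-\pi_t'|(x',j)\,\nu(dx')\le CN^{-1/2}.
\end{equation}

\emph{Step 2: a coupling in cycles of two steps.} At the first time $t$ of a cycle, couple the pairs $(\xi_t^i,c^i)$ of the two filters maximally, independently over $i$. When a pair agrees, use the same points in $[0,2/\epsilon]$. Draw the remaining variables of this step, including the weights, from their conditional laws in each filter.

Let $\theta_t=\|\tilde\mu_t-\tilde\mu_t'\|/2$ be the fraction of resampled particles that cannot be matched between the filters. Inserting or deleting one point changes at most one of the first $N$ points. By \eqref{eq:tv},
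\begin{equation}\label{eq:theta}
\E\,\theta_t\le CN^{-1/2}.
\end{equation}
At time $t+1$, give matched ancestors the same child and mutate the others independently. This completes the cycle.

\emph{Step 3: the fluctuations nearly agree.} Let $t$ be the first time of a cycle, and let $f$ be bounded with $\phi_tf=0$. Write $U\approx V$ if $\|U-V\|_{L^2}\le CN^{-3/4}\|f\|_\infty$. Let $c_0^i$ be the number of points of particle $i$ in $[0,1]$, and put $M=\sum_ic_0^i$. The count $M$ is conditionally Poisson with mean $N\Gamma_t1$, so $\|M-N\|_{L^4}\le C\sqrt N$.

Up to sign, $N\tilde\mu_tf-\sum_ic_0^if(\xi_t^i)$ is a sum of $|M-N|$ terms. Given $M$ and the weighted particles, these are independent with mean $\mu_tf$. The second moment of the sum is at most
\[
\|f\|_\infty^2\,\E|M-N|+\E\big[(M-N)^2(\mu_tf)^2\big]\le C\sqrt N\,\|f\|_\infty^2 .
\]
Thus $\tilde\mu_tf\approx N^{-1}\sum_ic_0^if(\xi_t^i)$, and likewise for the second filter.

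Given the past, the difference of these two averages is an average of $N$ independent terms. Each has mean $(\mu_{t-1}-\mu_{t-1}')Q_tf$ and vanishes when the pairs agree. By \eqref{eq:tv}, the expected conditional variance of the average is at most $CN^{-3/2}\|f\|_\infty^2$. Therefore
\begin{equation}\label{eq:half}
(\tilde\mu_t-\tilde\mu_t')f\approx(\mu_{t-1}-\mu_{t-1}')Q_tf .
\end{equation}

Suppose that a cycle also began at $t-2$, and put $f_1=Q_tf$, so that $\phi_{t-1}f_1=0$. By \eqref{eq:burn},
\[
\mu_{t-1}f_1-\Gamma_{t-1}f_1=(\mu_{t-1}f_1)(1-\Gamma_{t-1}1)\approx0 .
\]
Given the ancestors, $(\Gamma_{t-1}-\Gamma_{t-1}')f_1$ has mean $(\tilde\mu_{t-2}-\tilde\mu_{t-2}')Q_{t-1}f_1$ and variance at most $C\theta_{t-2}\|f\|_\infty^2/N$. With \eqref{eq:theta} and \eqref{eq:half}, this gives
\[
(\tilde\mu_t-\tilde\mu_t')f\approx(\tilde\mu_{t-2}-\tilde\mu_{t-2}')Q_{t-2,t}f .
\]
Iterate this relation over $C\log N$ cycles. By \eqref{eq:contract} the test functions decay geometrically, so the errors are summable and the final term is negligible. At the first time $t$ of the last cycle we obtain
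\begin{equation}\label{eq:close}
\|(\tilde\mu_t-\tilde\mu_t')f\|_{L^2}\le CN^{-3/4}\|f\|_\infty .
\end{equation}
Constants cancel in the difference, so this holds for all bounded $f$.

\emph{Step 4: merging.} Complete the last cycle, and write $\Gamma=\Gamma_{t+1}$ and $\Gamma'=\Gamma_{t+1}'$. Let $0\le f\le1$ with $p=\nu f>0$, and put $\Delta=\Gamma f-\Gamma'f$. Given the ancestors, $\Delta$ has mean $(\tilde\mu_t-\tilde\mu_t')Q_{t+1}f$ and variance at most $Cp\,\theta_t/N$. Since $\|Q_{t+1}f\|_\infty\le p/\epsilon$, \eqref{eq:theta} and \eqref{eq:close} give
\[
\E\Delta^2\le CpN^{-3/2}.
\]
Also, $\Gamma f$ has conditional mean at least $\epsilon p$ and conditional variance at most $Cp/N$. By Chebyshev's inequality, $\Gamma f<\epsilon p/2$ with probability at most $C/(Np)$. We bound $(\sqrt{\Gamma f}-\sqrt{\Gamma'f})^2$ by $|\Delta|$ on this event and by $\Delta^2/\Gamma f$ on its complement. This yields
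\[
\E\big(\sqrt{\Gamma f}-\sqrt{\Gamma'f}\big)^2\le\big(CpN^{-3/2}\big)^{1/2}\Big(\frac C{Np}\Big)^{1/2}+CN^{-3/2}\le CN^{-5/4}.
\]

Apply this to the functions $k_{x',j}/\bar k_j$ of time $t+2$, multiply by $\bar k_j$, integrate over $x'$ and sum over $j$. The densities $\pi_{t+2}$ and $\pi_{t+2}'$ are obtained by normalizing $\Gamma k_{x',j}$ and $\Gamma'k_{x',j}$, whose total masses are at least $\epsilon$. In a normed space, $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|a\|$. Hence
\[
\E\,\mathcal H^2\le CN^{-5/4},\qquad\text{where}\quad\mathcal H^2=\sum_j\int\big(\sqrt{\pi_{t+2}}-\sqrt{\smash[b]{\pi_{t+2}'}}\big)^2\,d\nu .
\]
The total variation distance between the $N$-fold products of these densities is at most $\sqrt N\,\mathcal H$, and so has expectation at most $CN^{-1/8}$. At time $t+2$, couple the two vectors of $N$ pairs maximally, and use the same points when the vectors agree. Except with probability $CN^{-1/8}$, the resampled measures $\tilde\mu_{t+2}$ and $\tilde\mu_{t+2}'$ are equal, and the filters can be kept equal from then on.

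The construction takes at most $n_1=\lceil C\log N\rceil$ steps. For $N\ge N_0$ it fails with probability at most $N^{-1/16}$. Repeating it, the total variation distance after $n$ steps is at most $N^{-\lfloor n/n_1\rfloor/16}\le Ne^{-n/C}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

In this appendix, constants implicit in $O(\cdot)$ are universal. Let $\X=\{0,1\}$ with $\nu$ uniform, let $K_1\ge4$ be an integer, and put $\delta=(2N)^{-K_1}$ and $J=\log(1/\delta)$.

\subsection{A two-step model}

Take $g_1(x')=g_2(x')=\delta^{1-x'}$ and
\[
m_1=1,\qquad m_2(1,\cdot)=1,\qquad m_2(0,0)=2-\delta,\qquad m_2(0,1)=\delta .
\]
Then $q_2(1,1)=1$, and the other values of $q_2$ lie in $[\delta,2\delta]$. At both times, propose state $1$ with probability $a/N$ regardless of the ancestor, where $a\in[1/30,1/10]$. All the densities lie in $[\delta,1/\delta]$, and hence in $[\epsilon,1/\epsilon]$.

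Let $E_1$ be the event that some particle at time $1$ is in state $1$. Let $E_2$ be the event that some pair $\zeta_2^i$ equals $(1,1)$. Since $1/r_t\in[1/2,15N]$, for $t=1,2$ we have
\[
\log(\Gamma_t1)=J(\mathbf 1_{E_t}-1)+O(\log2N).
\]
The probability of $E_1$ is $p(a)=1-(1-a/N)^N$. On $E_1$ the measure $\mu_1$ gives mass at most $\delta$ to state $0$, so the probability of $E_2$ lies in $[p(a)^2-N\delta,\,p(a)^2]$. As $JN\delta\le1$, the ELBO of this model is
\begin{equation}\label{eq:gadget}
\ell(a)=J\{h(a)-2\}+O(\log2N),\qquad h=p+p^2 .
\end{equation}

We have $p\le a$, $p'\ge1-a$ and $-1\le p''\le0$. Therefore
\[
h''=2p'^2+(1+2p)p''\ge2(1-a)^2-(1+2a)\ge\tfrac25 .
\]
For $|u|\le1$, define
\[
H(u)=h\Big(\frac{2+u}{30}\Big)+h\Big(\frac{2-u}{30}\Big)-2h\Big(\frac2{30}\Big).
\]
This function is even and convex, with $H(0)=0$ and $H(1)\ge1/2250$. In particular, $H(u)\le H(1)|u|$. Since $J=K_1\log2N$, \eqref{eq:gadget} shows that $\ell(1/10)+\ell(1/30)>2\ell(1/15)$ when $K_1$ is a large enough universal constant. Thus concavity fails for $T=2$.

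\subsection{Reduction from maximum cut}

Take a graph with vertices $1,\dots,d$ and edge set $\mathsf E$, parallel edges being allowed. Let $\mathrm{OPT}\ge|\mathsf E|/2$ be the size of its maximum cut. For each edge $\{k,l\}$, append two copies of the two-step model, with
\[
a=\frac{2\pm(\lambda_k-\lambda_l)}{30},\qquad\lambda\in[0,1]^d .
\]
The edge and the sign can be recorded in a component of the observation that is independent of the state. This defines an admissible affine family with $T=4|\mathsf E|$.

At the first step of each copy, neither $q_t$ nor $r_t$ depends on the ancestor. The ELBO is therefore the sum of those of the copies:
\[
\elbo(r_\lambda)=\text{const}+J\sum_{\{k,l\}\in\mathsf E}H(\lambda_k-\lambda_l)+O(|\mathsf E|\log2N).
\]
Suppose that $\elbo(r_\lambda)$ is within $T$ of the maximum. Compare $\lambda$ with the indicator of a maximum cut, and use $H(u)\le H(1)|u|$. For $K_1$ large enough, this gives
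\[
\sum_{\{k,l\}\in\mathsf E}|\lambda_k-\lambda_l|\ge\mathrm{OPT}-O(|\mathsf E|/K_1)\ge0.98\,\mathrm{OPT}.
\]
The left side is the average size of the cut $\{k:\lambda_k>u\}$ over $u\in[0,1]$. Checking at most $d+1$ thresholds therefore yields a cut of size at least $0.98\,\mathrm{OPT}$. By \citet{hastad}, it is NP-hard to approximate the maximum cut within any constant factor larger than $16/17$. This completes the proof. \qed

\end{document}
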